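# SHARP MODULI OF CONTINUITY FOR SOLUTIONS OF PERTURBED PROGRAMS WITH DEPENDENT CONSTRAINT GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local minimizers under a constraint $g(x,\alpha)\in Q$ with $Q$ weakly convex, assuming a qualification of Mangasarian–Fromovitz type and uniform quadratic growth. We bound the modulus of continuity of the minimizer by the square root of a modulus of smoothness of $Q$. Up to constants and the choice of neighborhoods, this bound is attained by *every* such problem whose constraint Jacobian is not injective, once all affine perturbations of the data are admitted. In that setting a Lipschitzian minimizer forces a Lipschitzian multiplier, and a degenerate constraint forces the Hölder exponent $1/2$. For $0<\beta\le1$, the closed convex sets on which our assumptions always yield the exponent $(1+\beta)/2$ are exactly the $C^{1,\beta}$ submanifolds with or without boundary. Among weakly convex sets there are other examples.

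**Key words.** stability, nonlinear programming, weak convexity, constraint qualification, Hölder continuity

**AMS(MOS) subject classifications.** 90C31, 90C30, 49J53

## 1. Introduction

This paper determines how much stability a minimizer loses when the gradients of the constraints are linearly dependent. Given an open set $U\subset\mathbb R^n$, a metric space $(P,d)$ of parameters, a closed set $Q\subset\mathbb R^m$ and mappings $f:U\times P\to\mathbb R$, $g:U\times P\to\mathbb R^m$, we consider

$$P(\alpha)\qquad \text{minimize } f(x,\alpha)\quad\text{subject to } g(x,\alpha)\in Q,\quad x\in U.$$

Cornet and Vial (1986) proved that a local minimizer and its multiplier are Lipschitzian in $\alpha$ if $Q$ is weakly convex, the gradients $\nabla g_i$ are independent, and a strong second order condition holds. They remark that, for equalities and inequalities, independence cannot be replaced by the Mangasarian–Fromovitz qualification. This rests on one example for one set $Q$, whereas their theorem covers all convex sets and all $C^2$ submanifolds with or without boundary. One may therefore ask for which problems and which sets the replacement is possible, and what remains true when it is not.

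Informally, our answer is as follows. Measure the distance to $Q$ only along the range of the constraint Jacobian, or along a nearby subspace. Let $\Omega(t)^2$ be $t^2$ plus the largest second difference, with step at most $t$, of half the squared distance. Under the weaker qualification and uniform quadratic growth, a change of size $t$ in the parameter moves the minimizer by $O(\Omega(t))$. Our main result is the matching lower bound. It holds for each individual problem with a noninjective Jacobian, when $f$ and $g$ are perturbed by arbitrary small affine mappings.

For such problems over the orthant, the second order cone or the semidefinite cone, the best exponent is either $1$ or $1/2$, and nondegeneracy decides which. Other sets give other moduli, even under nondegeneracy: $t^{p/2}$ occurs for the $\ell_p$ ball, $1<p\le2$, and $(t/\log(1/t))^{1/2}$ for the exponential cone. We also characterize the weakly convex sets for which the weaker qualification always preserves the Lipschitz property. The convex ones are precisely the $C^{1,1}$ submanifolds with or without boundary.

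We now relate these results to earlier work. The standard example of a non-Lipschitzian minimizer is due to Robinson (1982); Mestres, Allibhoy and Cortés (2023) give a recent account. The exponent $1/2$ was obtained by Gfrerer (1987) for equalities and inequalities, and in general settings by Bonnans and Shapiro (2000, §5.1) and Mordukhovich and Nghia (2014). The exponent $1$ is known for nondegenerate constraints over cone reducible sets (Bonnans and Shapiro (2000)) and under constant rank conditions (Liu (1995), Ralph and Dempe (1995)).

The converse results of Dontchev and Rockafellar (1996), Klatte and Kummer (2013), Benko and Rockafellar (2024) and Gfrerer and Outrata (2026) concern the *pair* formed by the solution and its multiplier. For the solution alone, Levy, Poliquin and Rockafellar (2000) and Klatte and Kummer (2005) give Lipschitz criteria in terms of generalized derivatives; see also Benko and Rockafellar (2026). To our knowledge, neither a two-sided estimate of the modulus nor a classification of the sets $Q$ has been given.

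Two ideas are borrowed. The lower bound uses a small additional singular value of the Jacobian, which is also the mechanism of Robinson's example. Lemma 3.4(b) adapts the usual proof of the inequality of Baillon and Haddad (1977).

The results are stated in §2 and proved in §3.

## 2. Statement of the results and some applications

Norms are Euclidean, $d_Q$ is the distance to $Q$, and $B^*$ is the transpose of $B$. Projectors are always orthogonal. We write $T_Q$ and $N_Q$ for Clarke's tangent and normal cones. Thus $v\in T_Q(y^0)$ means that $d_Q(y+sv)/s\to0$ as $s\downarrow0$ and $y\to y^0$ in $Q$, and $N_Q$ is the polar of $T_Q$. A *half-subspace* is a closed half-space of a linear subspace, bounded by a hyperplane through $0$. The notation $a(t)\asymp b(t)$ means that $a/b$ lies between two positive constants for small $t>0$.

DEFINITION 1 (Vial (1983), Cornet and Vial (1986)). The set $Q$ is *weakly convex* at $y^0\in Q$, with constant $\rho\ge0$, if for all $y,y'\in Q$ near $y^0$ and all $\lambda\in N_Q(y)$,

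$$\langle\lambda,y'-y\rangle\le\frac\rho2\|\lambda\|\,\|y'-y\|^2.\tag{2.1}$$

Near such a point the proximal, limiting and Clarke normal cones coincide, and $N_Q$ has a closed graph.

A feasible point $x$ of $P(\alpha)$ is a *Kuhn–Tucker point*, with multiplier $\lambda$, if

$$\nabla f(x,\alpha)+Dg(x,\alpha)^*\lambda=0,\qquad\lambda\in N_Q(g(x,\alpha)).\tag{2.2}$$

Derivatives are taken with respect to $x$. We fix a Kuhn–Tucker point $x^0$ of $P(\alpha^0)$, denote its set of multipliers by $\Lambda$, and put

$$y^0=g(x^0,\alpha^0),\qquad A=Dg(x^0,\alpha^0).$$

*Assumption* A.0. The mappings $f$, $g$, $\nabla f$, $Dg$ are locally Lipschitzian on $U\times P$.

*Assumption* A.1. $N_Q(y^0)\cap\ker A^*=\{0\}$.

*Assumption* A.2. $Q$ is weakly convex at $y^0$, with constant $\rho$.

*Assumption* A.3. There is $c>0$ such that, for all $\alpha$ near $\alpha^0$, every Kuhn–Tucker point $x$ and every feasible point $x'$ of $P(\alpha)$ in a fixed neighborhood of $x^0$ satisfy

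$$f(x',\alpha)\ge f(x,\alpha)+c\|x'-x\|^2.$$

For equalities and inequalities, (A.1) is the Mangasarian–Fromovitz qualification. For convex $Q$ it is Robinson's.

*Remark* 1. Suppose that the second derivatives in $x$ exist and are jointly continuous. Let $H_\lambda$ be the Hessian of $f+\langle\lambda,g\rangle$ at $(x^0,\alpha^0)$. Given (A.0)–(A.2), Assumption (A.3) follows from

$$\langle H_\lambda h,h\rangle>\rho\|\lambda\|\,\|Ah\|^2\quad\text{for all }\lambda\in\Lambda\text{ and all }h\ne0\text{ with }\langle\nabla f(x^0,\alpha^0),h\rangle=0.\tag{2.3}$$

If $Q=\{0\}^{m_1}\times Q_1$, one may restrict $h$ to the directions tangent to the equalities, and keep only the last $m-m_1$ coordinates of $\lambda$ on the right (Lemma 3.2). In particular, the second order assumptions of Cornet and Vial, imposed on each multiplier, imply (A.3).

We now define the geometric modulus. For a projector $\Pi$ of $\mathbb R^m$, let

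$$\delta_\Pi(z)=\inf\{\tfrac12\|w\|^2\mid w\in\operatorname{im}\Pi,\ z-w\in Q\}.$$

Let $\Pi^0$ be the projector onto $\operatorname{im}A$. Lemma 3.3 provides a radius $r_0>0$ which depends only on $Q$, $y^0$ and $\Pi^0$. The set $\Lambda$ is compact by (A.1). After multiplying $f$ by a positive constant, *we assume throughout that $\|\lambda\|<r_0$ for all $\lambda\in\Lambda$.* The point $z^0=y^0+\Pi^0\lambda$ is the same for all $\lambda\in\Lambda$. For $\varepsilon,t\in(0,r_0]$, define $\Omega_\varepsilon(t)\ge t$ by

$$\Omega_\varepsilon(t)^2=t^2+\sup\big[\delta_\Pi(z+h)+\delta_\Pi(z-h)-2\delta_\Pi(z)\big],\tag{2.4}$$

where the supremum is over $\|\Pi-\Pi^0\|\le\varepsilon$, $\|z-z^0\|\le\varepsilon$ and $\|h\|\le t$. Apart from $Q$, this involves only first order information on $f$ and $g$ at $(x^0,\alpha^0)$.

THEOREM 2.1. *Assume* (A.0)–(A.3). *There is a neighborhood $U'$ of $x^0$ in which $P(\alpha)$, for $\alpha$ near $\alpha^0$, has exactly one Kuhn–Tucker point $x(\alpha)$, and this point is the unique minimizer in $U'$. For every $\varepsilon\in(0,r_0]$ there are a neighborhood $V$ of $\alpha^0$ and $C,t_0>0$ such that*

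$$\|x(\alpha_1)-x(\alpha_2)\|^2+t\,\|\lambda_1-\lambda_2\|\le C\,\Omega_\varepsilon(t)^2$$

*whenever $0<t\le t_0$, $\alpha_1,\alpha_2\in V$, $d(\alpha_1,\alpha_2)\le t$, and $\lambda_i$ is a multiplier of $x(\alpha_i)$.*

We call the problem *affinely perturbed* if $\alpha=(p,b,E)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^{m\times n}$, $\alpha^0=0$, and

$$f(x,\alpha)=f_0(x)-\langle p,x\rangle,\qquad g(x,\alpha)=g_0(x)+E(x-x^0)+b.$$

The modulus of continuity of the minimizer on $V$ is

$$\omega_V(t)=\sup\{\|x(\alpha)-x(\alpha')\|\mid\alpha,\alpha'\in V,\ d(\alpha,\alpha')\le t\}.$$

Our main theorem is the following lower bound.

THEOREM 2.2. *Assume* (A.0)–(A.3), *that the problem is affinely perturbed, and that $A$ is not injective. For every sufficiently small neighborhood $V$ of $\alpha^0$ there are $\varepsilon,c',t_0>0$ such that*

$$\omega_V(t)\ge c'\,\Omega_\varepsilon(t)\qquad(0<t\le t_0).$$

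*Remark* 2. If $A$ is surjective, then $\Pi^0=I$ and $\delta_I=\frac12d_Q^2$. The second differences of this function are at most $\|h\|^2$, so Theorem 2.1 gives back the Lipschitz conclusion of Cornet and Vial. If $n\ge m$ and $A$ is not surjective, then $A$ is not injective. Hence, for $n\ge m$, the last hypothesis of Theorem 2.2 holds whenever their independence assumption fails.

*Remark* 3. That hypothesis cannot be dropped. Minimize $x\in\mathbb R$ subject to $(x,x)\in\mathbb R^2_+$. The affinely perturbed minimizer is $\max_i\{-b_i/(1+E_i)\}$. It is Lipschitzian although $\Lambda$ is not a singleton, in contrast with Corollary 2.3(ii) below.

DEFINITION 2. The constraint is *nondegenerate* if $\ker A^*\cap\operatorname{span}N_Q(y^0)=\{0\}$, and *degenerate* otherwise. A unit vector $u$ is *singular* at $(y^0,\lambda^0)$ if there are sequences $(y_j,\lambda_j)$ and $(y'_j,\lambda'_j)$ in the graph of $N_Q$, both converging to $(y^0,\lambda^0)$, such that $\lambda_j\ne\lambda_j'$ and

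$$\frac{\lambda_j'-\lambda_j}{\|\lambda_j'-\lambda_j\|}\to u,\qquad\frac{\|y_j'-y_j\|}{\|\lambda_j'-\lambda_j\|}\to0.$$

Singular vectors are the directions in which the curvature of $Q$ becomes infinite.

COROLLARY 2.3. *Under the hypotheses of Theorem* 2.2, *let $\lambda^0\in\Lambda$ and $0<\beta\le1$.*

(i) *If the constraint is degenerate, then $\omega_V(t)\asymp t^{1/2}$ for every small neighborhood $V$ of $\alpha^0$.*

(ii) *If $x(\cdot)$ is Hölderian of order $(1+\beta)/2$ near $\alpha^0$, then the multiplier is unique and Hölderian of order $\beta$ near $\alpha^0$.*

(iii) *$x(\cdot)$ is Lipschitzian near $\alpha^0$ if and only if $\ker A^*$ contains no vector that is singular at $(y^0,\lambda^0)$.*

The condition in (iii) is a second order qualification of the kind used for the pair $(x,\lambda)$ by Gfrerer and Outrata (2026). The point here is its necessity for $x$ alone. For the orthant, the second order cone and the semidefinite cone, (i) and the known nondegenerate case give the dichotomy stated in §1. The next corollary shows that there is no such dichotomy for general convex sets.

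COROLLARY 2.4. *Under the hypotheses of Theorem* 2.2, *let $A$ have rank one. Suppose that, near $y^0=(v^0,\varphi(v^0))$, the set $Q$ is the epigraph of a convex $C^1$ function $\varphi$. Suppose also that the modulus of continuity of $\nabla\varphi$ on each small ball about $v^0$ is $\asymp\vartheta(t)$, where $\vartheta$ is increasing and concave and $\vartheta(0)=0$. Then, for every small neighborhood $V$ of $\alpha^0$,*

$$\omega_V(t)\asymp\big(t\,\vartheta(t)\big)^{1/2}.$$

*Remark* 4. Here $N_Q(y^0)$ is a ray, so the constraint is nondegenerate. Every continuous $\vartheta$ as above occurs, with $\varphi'(v)=\vartheta(\max\{v,0\})$. For the $\ell_p$ ball, $1<p\le2$, at a boundary point with a zero coordinate, one has $\vartheta(t)=t^{p-1}$, and the modulus is $t^{p/2}$.

The exponential cone is the closure of $\{y\mid y_2>0,\ y_2e^{y_1/y_2}\le y_3\}$. Near $(0,0,1)$ it is given by $y_2\ge y_3\psi(y_1/y_3)$, where $\psi$ vanishes to the left of $0$ and inverts $s\mapsto s\log(1/s)$ to the right. On the right $\psi'=1/(\log(1/\psi)-1)$ is concave near $0$, and $\psi'(t)\asymp1/\log(1/t)$. The modulus is therefore $(t/\log(1/t))^{1/2}$.

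We turn to the classification of the sets $Q$.

DEFINITION 3. A set $Q$, weakly convex at $y^0$, has *property* $H(\gamma)$ at $y^0$ if $x(\cdot)$ is Hölderian of order $\gamma$ near $\alpha^0$ for every problem satisfying (A.0)–(A.3) with $g(x^0,\alpha^0)=y^0$.

We say that $Q$ is a $C^{1,\beta}$ *submanifold with or without boundary* near $y^0$ if it is locally the image of a subspace or half-subspace under a $C^{1,\beta}$ diffeomorphism sending $0$ to $y^0$.

THEOREM 2.5. *Let $Q$ be weakly convex at $y^0$, let $0<\beta\le1$ and put $\gamma=(1+\beta)/2$. Property $H(1/2)$ always holds at $y^0$. Moreover:*

(a) *If $Q$ is a $C^{1,\beta}$ submanifold with or without boundary near $y^0$, then $H(\gamma)$ holds.*

(b) *If $H(\gamma)$ holds, then $T_Q(y^0)$ is a subspace or a half-subspace.*

(c) *If $\dim\operatorname{span}T_Q(y)$ is constant for $y\in Q$ near $y^0$, then the converse of* (a) *is true. This applies to every closed convex set.*

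(d) *$H(1)$ holds if and only if every vector singular at $(y^0,0)$ belongs to $N_Q(y^0)\cup-N_Q(y^0)$.*

The hypothesis on the dimension in (c) cannot be omitted.

PROPOSITION 2.6. *Let $k,l\ge1$ and let $\varphi:\mathbb R^k\to[0,\infty)$ be of class $C^2$. The set*

$$Q=\{(v,w)\in\mathbb R^k\times\mathbb R^l\mid\|w\|\le\varphi(v)\}$$

*is weakly convex and has property $H(1)$ at each of its points. It is not a $C^1$ submanifold with or without boundary near $(v,0)$ if $v$ is a boundary point of $\varphi^{-1}(0)$.*

Any closed subset of $\mathbb R^k$ can serve as $\varphi^{-1}(0)$.

## 3. Proofs

The letter $C$ denotes constants which may change from line to line. The first two lemmas are standard in substance.

LEMMA 3.1. *Under* (A.0)–(A.2) *there is $K>0$ with the following properties.*

(a) *$\|\lambda\|\le K\|B^*\lambda\|$ for $B$ near $A$, $y\in Q$ near $y^0$ and $\lambda\in N_Q(y)$.*

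(b) *For $(x,\alpha)$ near $(x^0,\alpha^0)$, some feasible point $\tilde x$ of $P(\alpha)$ satisfies $\|\tilde x-x\|\le2K\,d_Q(g(x,\alpha))$.*

(c) *For $(x,\alpha)$ near $(x^0,\alpha^0)$, if $x$ is a local minimizer of $P(\alpha)$, then it is a Kuhn–Tucker point.*

*Proof.* Part (a) follows by compactness from (A.1) and the closed graph of $N_Q$.

For (b), let $\tilde x$ minimize $d_Q(g(\cdot,\alpha))+\|\cdot-x\|/2K$ over a small fixed closed ball about $x^0$. Comparison with $x$ gives the stated estimate, so $\tilde x$ is interior to the ball. Suppose $g(\tilde x,\alpha)\notin Q$, and let $y$ be a nearest point of $Q$. The unit vector $\lambda$ along $g(\tilde x,\alpha)-y$ lies in $N_Q(y)$. Since $\tilde x$ also minimizes $\|g(\cdot,\alpha)-y\|+\|\cdot-x\|/2K$, we get $\|Dg(\tilde x,\alpha)^*\lambda\|\le1/2K$, contrary to (a).

Finally, a local minimizer satisfies (2.2) whenever $\ker Dg(x,\alpha)^*\cap N_Q(g(x,\alpha))=\{0\}$ (Rockafellar and Wets (1998), Theorems 6.12 and 6.14). Thus (a) gives (c). ∎

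LEMMA 3.2. *Assume* (A.0)–(A.2).

(a) *The conditions of Remark* 1 *imply* (A.3).

(b) *Under* (A.3), *the first assertion of Theorem* 2.1 *holds. As $\alpha\to\alpha^0$, one has $x(\alpha)\to x^0$, and the distance from any multiplier of $x(\alpha)$ to $\Lambda$ tends to $0$.*

*Proof.* (a) Suppose (A.3) fails. Then there are $\alpha_j\to\alpha^0$, Kuhn–Tucker points $x_j\to x^0$ and feasible points $x_j+s_jh_j$, with $s_j\downarrow0$ and $\|h_j\|=1$, such that

$$\eta_j:=f(x_j+s_jh_j,\alpha_j)-f(x_j,\alpha_j)<s_j^2/j.$$

We may assume that $h_j\to h$ and, by Lemma 3.1(a), that the multipliers converge to some $\lambda\in\Lambda$. Taylor's formula for the Lagrangian and (2.1) give

$$\eta_j\ge\tfrac12s_j^2\big(\langle H_\lambda h,h\rangle-\rho\|\lambda\|\,\|Ah\|^2\big)+o(s_j^2).$$

Hence $\eta_j=O(s_j^2)$, so that $\langle\nabla f(x^0,\alpha^0),h\rangle=0$, and the bracket is nonpositive. This contradicts (2.3). If there are equalities, $h$ is tangent to them, and (2.1) need only be applied to $Q_1$.

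(b) Let $U'$ be a small closed ball about $x^0$. By Lemma 3.1(b), $P(\alpha)$ has a feasible point within $Cd(\alpha,\alpha^0)$ of $x^0$. So minimizers over $U'$ exist. Their limit points as $\alpha\to\alpha^0$ are feasible for $P(\alpha^0)$, with value at most $f(x^0,\alpha^0)$, and hence equal $x^0$ by (A.3). The minimizers are therefore interior, and they are Kuhn–Tucker points. By (A.3), any Kuhn–Tucker point in $U'$ is the unique minimizer there. The multipliers are bounded by Lemma 3.1(a), and their limit points lie in $\Lambda$. ∎

Choose $r>0$ so that (2.1) holds within distance $2r$ of $y^0$, and consider the compact set

$$G=\{(y,\lambda)\mid y\in Q,\ \|y-y^0\|\le r,\ \lambda\in N_Q(y),\ \|\lambda\|\le1/(4+4\rho)\}.$$

For two elements $(y,\lambda)$, $(y',\lambda')$ of $G$ we write $\Delta y=y'-y$ and $\Delta\lambda=\lambda'-\lambda$. By (2.1),

$$\langle\lambda,\Delta y\rangle\le\tfrac18\|\Delta y\|^2.\tag{3.1}$$

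LEMMA 3.3. *There is $r_0\in(0,1/(4+4\rho)]$ such that the following hold whenever $\|\Pi-\Pi^0\|\le r_0$ and $z,z'$ are within $3r_0$ of $y^0$.*

(a) *$(2\delta_\Pi(z))^{1/2}\le C\,d_Q(z)$, and $z=y+\Pi\lambda$ for some $(y,\lambda)\in G$.*

(b) *If $z=y+\Pi\lambda$ and $z'=y'+\Pi\lambda'$ with both pairs in $G$, then $\delta_\Pi(z)=\frac12\|\Pi\lambda\|^2$ and*

$$\begin{aligned}\delta_\Pi(z')-\delta_\Pi(z)-\langle\lambda,z'-z\rangle&=\tfrac12\|\Pi\Delta\lambda\|^2-\langle\lambda,\Delta y\rangle\\&\ge\tfrac14\|\Pi\Delta\lambda\|^2-\tfrac14\|z'-z\|^2.\end{aligned}\tag{3.2}$$

*Proof.* Consider the problem of minimizing $\frac12\|w\|^2$ subject to $z-\Pi w\in Q$, with parameter $(z,\Pi)$. Its value is $\delta_\Pi(z)$. Since $\ker\Pi^0=\ker A^*$, Lemma 3.1 applies to it at $w=0$ and $(y^0,\Pi^0)$. Thus a minimizer $w$ exists and satisfies $\|w\|\le Cd_Q(z)$. Moreover $w=\Pi\lambda$, with $\lambda\in N_Q(z-w)$ and $\|\lambda\|\le C\|w\|$. This gives (a) for small $r_0$.

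For any two pairs as in (b), expanding the squares gives

$$\tfrac12\|\Pi\lambda'\|^2-\tfrac12\|\Pi\lambda\|^2-\langle\lambda,z'-z\rangle=\tfrac12\|\Pi\Delta\lambda\|^2-\langle\lambda,\Delta y\rangle.$$

The lower bound in (3.2) follows from (3.1), because $\Delta y=z'-z-\Pi\Delta\lambda$. Now take $z'=z$, and let $(y',\lambda')$ be the optimal pair found above. We obtain $\delta_\Pi(z)\ge\frac12\|\Pi\lambda\|^2$. The reverse inequality holds by definition, and (b) follows. ∎

We record three consequences. First, represent $z\pm h=y_\pm+\Pi\lambda_\pm$ as in (a), and apply (3.2) from each of these points to $z$. This gives

$$\delta_\Pi(z+h)+\delta_\Pi(z-h)-2\delta_\Pi(z)\le\langle\lambda_+-\lambda_-,h\rangle+\tfrac12\|h\|^2.\tag{3.3}$$

In particular $\Omega_\varepsilon(t)^2\le2t$.

Second, a second difference with step $kh$ is the sum of those with step $h$ at the points $z+jh$, $|j|<k$, with weights $k-|j|$. Hence, for integers $k\ge1$,

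$$\Omega_{\varepsilon/2}(kt)\le k\,\Omega_\varepsilon(t)\qquad\text{if }kt\le\varepsilon/2.\tag{3.4}$$

Third, for $(y,\lambda)\in G$,

$$\Pi\to\Pi^0\ \text{ and }\ y+\Pi\lambda\to z^0\quad\text{imply}\quad y\to y^0\ \text{ and }\ d_\Lambda(\lambda)\to0.\tag{3.5}$$

Indeed, let $(\bar y,\bar\lambda)$ be a limit point and let $\lambda^0\in\Lambda$. By (3.2) with $z=z'=z^0$, we have $\Pi^0\bar\lambda=\Pi^0\lambda^0$. So $\bar y=y^0$ and $\bar\lambda\in\Lambda$.

LEMMA 3.4. *Let $\varepsilon,t\in(0,r_0]$ and $\Omega=\Omega_\varepsilon(t)$. Let $(y,\lambda)\in G$, $\|\Pi-\Pi^0\|\le\varepsilon$ and $\|y+\Pi\lambda-z^0\|\le\varepsilon$.*

(a) *If $\|h\|\le t$, there is $w\in\operatorname{im}\Pi$ such that $\tilde y=y+h+w$ lies in $Q$, within $r$ of $y^0$, and*

$$\|w\|\le2\Omega,\qquad-\langle\lambda,h+w\rangle\le\Omega^2.$$

(b) *For every $(y',\lambda')\in G$,*

$$t\|\Delta\lambda\|\le\langle\Delta\lambda,\Delta y\rangle+\|\Delta y\|^2+\|\Pi\Delta\lambda\|^2+5\Omega^2.\tag{3.6}$$

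*In particular,*

$$t\|\Delta\lambda\|\le11\,\Omega^2\qquad\text{if }\Pi\Delta\lambda=0\text{ and }2\|\Delta y\|\le t.\tag{3.7}$$

*Proof.* Put $z=y+\Pi\lambda$. By (3.2), $\delta_\Pi(z-h)\ge\delta_\Pi(z)-\langle\lambda,h\rangle-t^2/4$. Together with (2.4), this gives

$$\delta_\Pi(z+h)-\delta_\Pi(z)-\langle\lambda,h\rangle\le\Omega^2-\tfrac34t^2.$$

Write $z+h=\tilde y+\Pi\tilde\lambda$ with $(\tilde y,\tilde\lambda)\in G$, and put $w=\Pi(\lambda-\tilde\lambda)$. The two lines of (3.2) yield the two estimates of (a).

For (b), we may assume $\Delta\lambda\neq0$. Take $h=t\Delta\lambda/\|\Delta\lambda\|$ in (a), so that $\|\tilde y-y\|\le3\Omega$. By (3.1),

$$\begin{aligned}\langle\Delta\lambda,\tilde y-y\rangle&=\langle\lambda',\tilde y-y'\rangle+\langle\lambda,\Delta y\rangle+\langle\Delta\lambda,\Delta y\rangle-\langle\lambda,\tilde y-y\rangle\\&\le\tfrac94\Omega^2+\tfrac38\|\Delta y\|^2+\langle\Delta\lambda,\Delta y\rangle+\Omega^2.\end{aligned}$$

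The left side equals $t\|\Delta\lambda\|+\langle\Pi\Delta\lambda,w\rangle$, which is at least $t\|\Delta\lambda\|-\|\Pi\Delta\lambda\|^2-\Omega^2$. This proves (3.6). Since $t\le\Omega$, (3.7) follows. ∎

The next lemma goes in the opposite direction: a large value of $\Omega$ produces normals which vary rapidly. The index of the sequences is omitted.

LEMMA 3.5. *Consider sequences $\varepsilon\to0$ and $t\to0$ such that $t=o(\Omega)$, where $\Omega=\Omega_\varepsilon(t)$. There are projectors $\Pi\to\Pi^0$ and pairs $(y_\pm,\lambda_\pm)\in G$, with $y_\pm\to y^0$ and $d_\Lambda(\lambda_\pm)\to0$, having the following property. If $\Delta y=y_+-y_-$, $\Delta\lambda=\lambda_+-\lambda_-$ and $D=(t\|\Delta\lambda\|)^{1/2}$, then $\Omega=O(D)$ and*

$$\|\Pi\Delta\lambda\|\le(2+o(1))D,\qquad\|\Delta y\|\le(2+o(1))D,\qquad\langle\Delta\lambda,\Delta y\rangle\le2D^2.\tag{3.8}$$

*Proof.* Far enough along the sequence, we can choose $\Pi,z,h$ in (2.4) with second difference at least $\Omega^2/2$. Write $z\pm h=y_\pm+\Pi\lambda_\pm$. The convergence follows from (3.5). By (3.3), $\Omega^2\le2D^2+t^2$, so $\Omega=O(D)$ and $t=o(D)$.

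Adding (3.2) for the two orderings of $z\pm h$ gives $\|\Pi\Delta\lambda\|^2\le4D^2+4t^2$. The other two estimates follow from $\Delta y=2h-\Pi\Delta\lambda$. ∎

LEMMA 3.6. *Let $\vartheta$ be increasing and concave, with $\vartheta(0)=0$. Suppose that subspaces $S_y$ are given for $y\in Q$ near $y^0$, such that $S_y\to S_{y^0}$ as $y\to y^0$, $S_{y^0}+\operatorname{im}A=\mathbb R^m$, and*

$$d_Q(y+\tau)\le C\|\tau\|\,\vartheta(\|\tau\|)$$

*for small $\tau\in S_y$, uniformly in $y$. Then $\Omega_\varepsilon(t)^2\le Ct\,\vartheta(t)$ for small $\varepsilon$ and $t$.*

*Proof.* Take $\Pi,z,h$ as in (2.4), and write $z=y+w$ with $w=\Pi\lambda$ and $(y,\lambda)\in G$. By (3.5), $y$ is close to $y^0$ if $\varepsilon$ is small. We can therefore split $h=\tau+v$, with $\tau\in S_y$, $v\in\operatorname{im}\Pi$ and $\|\tau\|+\|v\|\le Ct$. Lemma 3.3(a), applied at $y\pm\tau$, gives

$$(2\delta_\Pi(z\pm h))^{1/2}\le\|w\pm v\|+Ct\,\vartheta(t).$$

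Squaring and adding, we see that the second difference is at most $\|v\|^2+Ct\vartheta(t)$. It remains to note that $t=O(\vartheta(t))$ by concavity. ∎

*Proof of Theorem* 2.1. By Lemma 3.2, only the estimate remains to be proved. Write $x_i=x(\alpha_i)$, $y_i=g(x_i,\alpha_i)$ and $\Omega=\Omega_\varepsilon(t)$. Let $\Delta x$, $\Delta y$, $\Delta\lambda$ denote the value at index $1$ minus the value at index $2$.

Put $B=Dg(x_2,\alpha_2)$ and $X=(\ker A)^\perp$, and let $\Pi$ be the projector onto $BX$. For small $V$, the restriction of $B$ to $X$ has a uniformly bounded inverse, and $\Pi$ is close to $\Pi^0$. By Lemma 3.2(b), both pairs $(y_i,\lambda_i)$ lie in $G$, and Lemma 3.4 applies to $(y_2,\lambda_2)$ and $\Pi$ with $\varepsilon/2$ in place of $\varepsilon$.

Let $h_i=g(x_i,\alpha_1)-g(x_i,\alpha_2)$. By (A.0),

$$\|h_i\|\le Ct,\qquad\|h_1-h_2\|\le Ct\|\Delta x\|.$$

Lemma 3.4(a) and (3.4) provide $\xi\in X$ such that

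$$y_2+h_2+B\xi\in Q,\qquad\|\xi\|\le C\Omega,\qquad-\langle\lambda_2,h_2+B\xi\rangle\le C\Omega^2.$$

Now $g(x_2+\xi,\alpha_1)=y_2+h_2+B\xi+O(\Omega^2)$. By Lemma 3.1(b), $P(\alpha_1)$ has a feasible point $\tilde x=x_2+\xi+O(\Omega^2)$. Using (2.2) at $x_2$, we get

$$f(\tilde x,\alpha_1)\le f(x_2,\alpha_1)-\langle\lambda_2,B\xi\rangle+C\Omega^2\le f(x_2,\alpha_1)+\langle\lambda_2,h_2\rangle+C\Omega^2.$$

Assumption (A.3), applied to $x_1$ and $\tilde x$, then gives

$$\tfrac c2\|\Delta x\|^2\le f(x_2,\alpha_1)-f(x_1,\alpha_1)+\langle\lambda_2,h_2\rangle+C\Omega^2.$$

Exchange the indices and add. The four values of $f$ contribute $O(t\|\Delta x\|)$. The multipliers contribute $\langle\lambda_2,h_2\rangle-\langle\lambda_1,h_1\rangle$, which is $O(t\|\Delta\lambda\|+t\|\Delta x\|)$. Since $t\le\Omega$, we obtain

$$\|\Delta x\|^2\le C\big(t\|\Delta\lambda\|+\Omega^2\big).\tag{3.9}$$

Next, subtracting the two equations (2.2) gives

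$$\|\Pi\Delta\lambda\|\le C\|B^*\Delta\lambda\|\le C(\|\Delta x\|+t).$$

Also $\Delta y=B\Delta x+O(t+\|\Delta x\|^2)$. Together with (3.9), these estimates show that, for some constant $C_1$,

$$\langle\Delta\lambda,\Delta y\rangle+\|\Delta y\|^2+\|\Pi\Delta\lambda\|^2\le C_1\big(t\|\Delta\lambda\|+\Omega^2\big).$$

Fix an integer $k\ge C_1+1$ and apply (3.6) with step $kt$. For small $t$, (3.4) yields $t\|\Delta\lambda\|\le(C_1+5k^2)\Omega^2$. With (3.9), this proves the theorem. ∎

*Proof of Theorem* 2.2. We may take $V$ to be a ball, so that $\omega=\omega_V$ is subadditive. The mapping $x(\cdot)$ is not constant on $V$. Otherwise $y^0+b\in Q$ for all small $b$, the multipliers would vanish, and (2.2) would give $\nabla f_0(x^0)=p$ for all small $p$. Subadditivity therefore gives $t=O(\omega(t))$.

Suppose the theorem is false. Then there are sequences $\varepsilon\to0$ and $t\to0$ along which $\omega(t)=o(\Omega_\varepsilon(t))$. Lemma 3.5 applies, and in its notation

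$$\omega(t)=o(D),\qquad t=o(D).$$

We first construct a parameter whose solution is known. Fix a unit vector $e\in\ker A$, and put

$$u=\frac{\Delta\lambda}{\|\Delta\lambda\|},\qquad a=\frac tD,\qquad B=\Pi A+a\,ue^*.$$

Then $a\to0$, $B\to A$ and $a\|\Delta\lambda\|=D$. From (3.8) and $Be=au$ we get

$$\|B^*\Delta\lambda\|=O(D),\qquad a\,|\langle u,\mu\rangle|\le\|B^*\mu\|\quad\text{for all }\mu\in\mathbb R^m.\tag{3.10}$$

Define $\alpha=(p,b,E)$ by

$$p=\nabla f_0(x^0)+B^*\lambda_-,\qquad b=y_--y^0,\qquad E=B-A.$$

Since $d_\Lambda(\lambda_-)\to0$, we have $\alpha\to0$. The point $x^0$ is a Kuhn–Tucker point of $P(\alpha)$ with multiplier $\lambda_-$. Hence $x(\alpha)=x^0$.

We now move the right-hand side. Let $\alpha'=(p,b+4tu,E)$ and $x(\alpha')=x^0+\xi$. Then $\|\xi\|\le4\omega(t)=o(D)$. Put $\tilde y=g(x^0+\xi,\alpha')$, and let $\tilde\lambda$ be a multiplier of $x(\alpha')$. By Lemma 3.2(b), $(\tilde y,\tilde\lambda)\in G$ eventually. From (A.0) and (2.2),

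$$\tilde y-y_-=4tu+B\xi+O(\|\xi\|^2),\qquad B^*(\tilde\lambda-\lambda_-)=O(\|\xi\|)=o(D).$$

In particular $\|\tilde y-y_-\|=o(D)$. Since $t=aD$, (3.10) gives

$$t\langle u,\tilde\lambda-\lambda_-\rangle=o(D^2),\qquad B^*(\lambda_+-\tilde\lambda)=O(D).$$

As $t\langle u,\Delta\lambda\rangle=D^2$, it follows that

$$\langle\lambda_+-\tilde\lambda,\ \tilde y-y_-\rangle=(4+o(1))D^2.\tag{3.11}$$

On the other hand, the left side of (3.11) equals

$$\langle\lambda_+,\tilde y-y_+\rangle+\langle\tilde\lambda,y_--\tilde y\rangle+\langle\lambda_-,y_+-y_-\rangle+\langle\Delta\lambda,\Delta y\rangle.$$

By (3.1) and (3.8), the first and third terms are each at most $(\frac12+o(1))D^2$. The second is at most $o(D^2)$, and the last is at most $2D^2$. The sum is thus at most $(3+o(1))D^2$, which contradicts (3.11). ∎

*Proof of Corollary* 2.3. (i) By degeneracy, there are $\mu\ne\mu'$ in $N_Q(y^0)$ with $\Pi^0\mu=\Pi^0\mu'$. Given $\varepsilon$, apply (3.7) to $(y^0,\lambda^0+s\mu)$ and $(y^0,\lambda^0+s\mu')$, with a fixed small $s>0$. This gives $\Omega_\varepsilon(t)^2\ge ts\|\mu-\mu'\|/11$. Since also $\Omega_\varepsilon(t)^2\le2t$, Theorems 2.1 and 2.2 give the result.

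(ii) By Theorem 2.2, $\Omega_\varepsilon(t)^2\le Ct^{1+\beta}$ for some $\varepsilon$. Theorem 2.1 then gives $\|\lambda_1-\lambda_2\|\le Ct^\beta$ for all small $t\ge d(\alpha_1,\alpha_2)$. Uniqueness follows by taking $\alpha_1=\alpha_2$ and $t\downarrow0$.

(iii) If $x(\cdot)$ is Lipschitzian, then $\Omega_\varepsilon(t)\le Ct$ for some $\varepsilon$. Suppose $u$ is singular and $\Pi^0u=0$. Apply (3.6) to the pairs of Definition 2, with $\Pi=\Pi^0$ and $t=\theta\|\Delta\lambda\|$. Dividing by $\|\Delta\lambda\|^2$ and passing to the limit, we get $\theta\le5C^2\theta^2$. This is false for small $\theta>0$.

Conversely, suppose that $\ker A^*$ contains no singular vector. Then $\Lambda=\{\lambda^0\}$, since a segment of $\Lambda$ starting at $\lambda^0$ would supply one. Assume that $\Omega_\varepsilon(t)/t$ is unbounded as $t\downarrow0$, for every $\varepsilon$. Lemma 3.5 gives pairs converging to $(y^0,\lambda^0)$ with

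$$\|\Delta y\|+\|\Pi\Delta\lambda\|=O(D)=o(\|\Delta\lambda\|).$$

A limit point of $\Delta\lambda/\|\Delta\lambda\|$ is then singular and lies in $\ker A^*$, a contradiction. So $\Omega_\varepsilon(t)=O(t)$ for some $\varepsilon$, and Theorem 2.1 applies. Note that this implication uses only (A.0)–(A.3). ∎

*Proof of Corollary* 2.4. For $y=(v,s)\in Q$, let $S_y$ be the graph of the linear form $\langle\nabla\varphi(v),\cdot\rangle$. The space $S_{y^0}^\perp$ is spanned by the ray $N_Q(y^0)$, so (A.1) gives $S_{y^0}+\operatorname{im}A=\mathbb R^m$. Lemma 3.6 and Theorem 2.1 yield the upper bound.

Given $\varepsilon$, fix a nonzero $\mu\in N_Q(y^0)$ with $\|\mu\|<r_0$ and $d_\Lambda(\mu)<\varepsilon/2$. The projector $\Pi^0$ has rank one, and $\Pi^0\mu\ne0$. So, for $v$ near $v^0$, exactly one positive multiple $\lambda(v)$ of $(\nabla\varphi(v),-1)$ satisfies $\Pi^0\lambda(v)=\Pi^0\mu$. Moreover $\lambda(v)\to\mu$ as $v\to v^0$, and

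$$\|\nabla\varphi(v)-\nabla\varphi(v')\|\le C\|\lambda(v)-\lambda(v')\|.$$

By (3.7), $t\vartheta(t)\le C\Omega_\varepsilon(t)^2$ for small $t$. Theorem 2.2 gives the lower bound. ∎

For Theorem 2.5 we need a test problem. Let $R$ be a subspace with $N_Q(y^0)\cap R^\perp=\{0\}$, and let $A$ be an $m\times(m+1)$ matrix with image $R$. Consider

$$T(R)\qquad\text{minimize }\tfrac12\|x\|^2-\langle p,x\rangle\quad\text{subject to } y^0+(A+E)x+b\in Q.$$

At $x^0=0$, $\alpha^0=0$, Assumption (A.1) holds and $\Lambda=\{0\}$. Hence (2.3) holds, and Theorem 2.2 applies with $z^0=y^0$.

*Remark* 5. One may instead treat $E$ as a decision variable, adding $\frac12\|E\|^2$ (Frobenius norm) to the objective and letting $p$ act on $(x,E)$. The constraint Jacobian at $(0,B-A)$ is then $(B,0)$. The proof of Theorem 2.2 applies with this point in place of $x^0$ in the construction of $\alpha$. Thus the necessary conditions in Theorem 2.5 are already forced by problems with fixed quadratic data, in which only the linear part of the objective and the right-hand side vary.

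We also use the following case of Whitney's extension theorem (Stein (1970), Chapter VI, Theorem 4). Let $F\subset\mathbb R^m$ be compact, let $0<\beta\le1$, and let $\nu:F\to\mathbb R^m$ satisfy

$$\|\nu(y)-\nu(y')\|\le C\|y-y'\|^\beta,\qquad|\langle\nu(y),y'-y\rangle|\le C\|y-y'\|^{1+\beta}.\tag{3.12}$$

Then some $C^{1,\beta}$ function on $\mathbb R^m$ vanishes on $F$ and has gradient $\nu$ there.

*Proof of Theorem* 2.5. Property $H(1/2)$ follows from Theorem 2.1 and $\Omega_\varepsilon(t)^2\le2t$. Write $N=N_Q(y^0)$ and $L=N\cap-N$.

(a) Let $Q=\Phi(W)$ locally, where $W$ is a subspace or half-subspace. Put $S_y=D\Phi(\Phi^{-1}(y))(W\cap-W)$. Then $d_Q(y+\tau)\le C\|\tau\|^{1+\beta}$ for small $\tau\in S_y$. Since $S_{y^0}^\perp=N\cup-N$, (A.1) gives $S_{y^0}+\operatorname{im}A=\mathbb R^m$. Apply Lemma 3.6 and Theorem 2.1.

(b) If $T_Q(y^0)$ is neither a subspace nor a half-subspace, the pointed cone $N\cap L^\perp$ contains two independent vectors. The plane they span meets $N$ in a closed pointed cone, so it contains a vector $u\notin N\cup-N$. The problem $T(u^\perp)$ has a degenerate constraint. By Corollary 2.3(i), $H(\gamma)$ fails.

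(d) If $u$ is singular at $(y^0,0)$ and $u\notin N\cup-N$, then Corollary 2.3(iii) shows that the minimizer of $T(u^\perp)$ is not Lipschitzian.

For the converse, a vector singular at $(y^0,\lambda^0)$ is also singular at $(y^0,0)$, as one sees by multiplying the normals by factors tending slowly to $0$. It therefore lies in $N\cup-N$, and by (A.1) it is not in $\ker A^*$. The last part of the proof of Corollary 2.3 gives $H(1)$.

(c) Assume $H(\gamma)$. All points below are close to $y^0$.

*Step* 1. We show that $Q$ lies in a $C^{1,1}$ manifold. This step does not use $H(\gamma)$. It belongs to the theory of sets of positive reach; compare Federer (1959), Rataj and Zajíček (2017) and Lytchak (2024).

The spaces $L(y)=N_Q(y)\cap-N_Q(y)=T_Q(y)^\perp$ have constant dimension $l$. By the closed graph property they converge to $L$ as $y\to y^0$. Let $e_1,\dots,e_l$ be an orthonormal basis of $L$, and let $\nu_i(y)$ be the element of $L(y)$ whose projection on $L$ is $e_i$. Applying (2.1) to $\pm\nu_i(y)$ gives

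$$|\langle\nu_i(y),y''-y\rangle|\le C\|y''-y\|^2\qquad(y,y''\in Q).\tag{3.13}$$

Choose a basis $(v_j)$ of $L^\perp$ inside $T_Q(y^0)$. Let $y\ne y'$ be points of $Q$, and put $s=\|y-y'\|$. By the definition of Clarke's cone, there are vectors $u_j$, uniformly close to $v_j$, with $y'+su_j\in Q$. By (3.13), both $\langle\nu_i(y),u_j\rangle$ and $\langle\nu_i(y'),u_j\rangle$ are $O(s)$. Since $\nu_i(y)-\nu_i(y')\in L^\perp$, this difference is $O(s)$.

So (3.12) holds with exponent $1$. We obtain $C^{1,1}$ functions $\phi_i$ which vanish on $Q$ and have gradient $\nu_i$ there. The manifold $M=\{\phi_1=\dots=\phi_l=0\}$ contains $Q$ locally, and its normal space at $y\in Q$ is $L(y)$.

*Step* 2. Let $\Gamma=\{y\in Q\mid N_Q(y)\ne L(y)\}$. We claim that every point of $Q\setminus\Gamma$ is interior to $Q$ in $M$. Suppose that $y\in Q$ is a limit of points $q_j\in M\setminus Q$, and let $y_j\in Q$ be nearest to $q_j$. A limit point of $(q_j-y_j)/\|q_j-y_j\|$ is a unit vector of $N_Q(y)$ tangent to $M$. It is not in $L(y)$, so $y\in\Gamma$.

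For $y\in\Gamma$, subtracting a suitable element of $L(y)$ shows that $N_Q(y)$ contains a unit vector orthogonal to $L$. As $y\to y^0$, the limit points of these vectors lie in $N\cap L^\perp$. If $N=L$, it follows that $\Gamma$ is empty near $y^0$. Then $Q=M$ locally, and we are done.

*Step* 3. By (b), the remaining case is $N=L+\mathbb R_+e_0$, where $e_0$ is a unit vector orthogonal to $L$. Let $\Pi^0$ be the projector onto $R=\operatorname{span}N$. The unit normals found in Step 2 converge to $e_0$. So each $y\in\Gamma$ has a normal $\nu_0(y)$ with $\Pi^0\nu_0(y)=e_0$, and these normals are bounded. Conversely, such a normal cannot lie in $L(y)$, because its projection on $L$ vanishes. Hence $\Gamma$ is closed near $y^0$.

Property $H(\gamma)$ and Theorem 2.2, applied to $T(R)$, give $\Omega_\varepsilon(t)^2\le Ct^{1+\beta}$ for some $\varepsilon$. Applying (3.7) to a fixed small multiple of $\nu_0$, we get

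$$\|\nu_0(y)-\nu_0(y')\|\le C\|y-y'\|^\beta\qquad(y,y'\in\Gamma).$$

Together with (2.1), used at $y$ and at $y'$, this gives (3.12) on $\Gamma$. So there is a $C^{1,\beta}$ function $\phi_0$ which vanishes on $\Gamma$ and has $\nabla\phi_0(y^0)=e_0$.

Complete $\phi_0,\dots,\phi_l$ by affine functions to a $C^{1,\beta}$ chart onto a small cube. The sets $M_\pm=M\cap\{\pm\phi_0>0\}$ are connected and miss $\Gamma$. By Step 2, each is either contained in $Q$ or disjoint from it. Since $e_0$ is normal to $Q$ at $y^0$, (2.1) shows that $M_+$ is not contained in $Q$. Since $-e_0\in T_Q(y^0)$, the set $Q$ meets $M_-$. As $Q$ is closed, $Q=M\cap\{\phi_0\le0\}$ near $y^0$.

Finally, if $Q$ is convex, then $\operatorname{span}T_Q(y)$ is the direction of its affine hull for every $y\in Q$, so its dimension is constant. ∎

*Proof of Proposition* 2.6. Each $y=(v,w)\in Q$ lies on a graph $\{(v',\varphi(v')\theta)\mid v'\in\mathbb R^k\}\subset Q$ with $\|\theta\|\le1$. Let $S_y$ be its tangent space at $y$. Then $d_Q(y+\tau)\le C\|\tau\|^2$ for small $\tau\in S_y$, locally uniformly in $y$.

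Let $y^0=(v^0,w^0)\in Q$. If $\varphi(v^0)>0$, then $Q$ is a $C^2$ submanifold with or without boundary near $y^0$. If $\varphi(v^0)=0$, then $\nabla\varphi(v^0)=0$ and $S_y\to\mathbb R^k\times\{0\}$. This subspace is then contained in $T_Q(y^0)$, so $N_Q(y^0)\subset\{0\}\times\mathbb R^l$.

In both cases, every nonzero normal at a point $(v,w)$ is a positive multiple of a vector $(-\nabla\varphi(v),\theta)$ with $\|\theta\|=1$ and $\langle\theta,w\rangle=\varphi(v)$. For $(v',w')\in Q$, the scalar product of any such vector with $(v'-v,w'-w)$ is at most

$$\varphi(v')-\varphi(v)-\langle\nabla\varphi(v),v'-v\rangle\le C\|v'-v\|^2.$$

This proves weak convexity. It also shows that $N_Q(y^0)=\{0\}\times\mathbb R^l$ when $\varphi(v^0)=0$. At such a point (A.1) means $S_{y^0}+\operatorname{im}A=\mathbb R^{k+l}$, and $H(1)$ follows from Lemma 3.6 and Theorem 2.1. At the other points it follows from Theorem 2.5(a).

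If $v^0$ is a boundary point of $\varphi^{-1}(0)$, then $\operatorname{span}T_Q$ has dimension $k$ at $(v^0,0)$ and dimension $k+l$ at points arbitrarily close to it. This is impossible for a $C^1$ submanifold with or without boundary. ∎

## REFERENCES

[1] J.-B. BAILLON AND G. HADDAD, *Quelques propriétés des opérateurs angle-bornés et n-cycliquement monotones*, Israel J. Math., 26 (1977), pp. 137–150.

[2] M. BENKO AND R. T. ROCKAFELLAR, *Primal-dual stability in local optimality*, J. Optim. Theory Appl., 203 (2024).

[3] ———, *Variational sufficiency and solution stability in optimization*, arXiv:2602.18796, 2026.

[4] J. F. BONNANS AND A. SHAPIRO, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] B. CORNET AND J.-PH. VIAL, *Lipschitzian solutions of perturbed nonlinear programming problems*, SIAM J. Control Optim., 24 (1986), pp. 1123–1137.

[6] A. L. DONTCHEV AND R. T. ROCKAFELLAR, *Characterizations of strong regularity for variational inequalities over polyhedral convex sets*, SIAM J. Optim., 6 (1996), pp. 1087–1105.

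[7] H. FEDERER, *Curvature measures*, Trans. Amer. Math. Soc., 93 (1959), pp. 418–491.

[8] H. GFRERER, *Hölder continuity of solutions of perturbed optimization problems under Mangasarian–Fromovitz constraint qualification*, in Parametric Optimization and Related Topics, J. Guddat et al., eds., Akademie-Verlag, Berlin, 1987.

[9] H. GFRERER AND J. V. OUTRATA, *Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles*, arXiv:2602.05684, 2026.

[10] D. KLATTE AND B. KUMMER, *Strong Lipschitz stability of stationary solutions for nonlinear programs and variational inequalities*, SIAM J. Optim., 16 (2005), pp. 96–119.

[11] ———, *Aubin property and uniqueness of solutions in cone constrained optimization*, Math. Methods Oper. Res., 77 (2013), pp. 291–304.

[12] A. B. LEVY, R. A. POLIQUIN AND R. T. ROCKAFELLAR, *Stability of locally optimal solutions*, SIAM J. Optim., 10 (2000), pp. 580–604.

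[13] J. LIU, *Sensitivity analysis in nonlinear programs and variational inequalities via continuous selections*, SIAM J. Control Optim., 33 (1995), pp. 1040–1060.

[14] A. LYTCHAK, *A note on subsets of positive reach*, Math. Nachr., 297 (2024).

[15] P. MESTRES, A. ALLIBHOY AND J. CORTÉS, *Regularity properties of optimization-based controllers*, arXiv:2311.13167, 2023.

[16] B. S. MORDUKHOVICH AND T. T. A. NGHIA, *Full Lipschitzian and Hölderian stability in optimization with applications to mathematical programming and optimal control*, SIAM J. Optim., 24 (2014), pp. 1344–1381.

[17] D. RALPH AND S. DEMPE, *Directional derivatives of the solution of a parametric nonlinear program*, Math. Programming, 70 (1995), pp. 159–172.

[18] J. RATAJ AND L. ZAJÍČEK, *On the structure of sets with positive reach*, Math. Nachr., 290 (2017), pp. 1806–1829.

[19] S. M. ROBINSON, *Generalized equations and their solutions, Part II: Applications to nonlinear programming*, Math. Programming Stud., 19 (1982), pp. 200–221.

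[20] R. T. ROCKAFELLAR AND R. J-B WETS, *Variational Analysis*, Springer, Berlin, 1998.

[21] E. M. STEIN, *Singular Integrals and Differentiability Properties of Functions*, Princeton Univ. Press, Princeton, NJ, 1970.

[22] J.-PH. VIAL, *Strong and weak convexity of sets and functions*, Math. Oper. Res., 8 (1983), pp. 231–259.
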